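# Polynomial MacWilliams Identities for State Diagrams of Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MacWilliams Identity of Gluesing-Luerssen and Schneider computes the adjacency matrix of a dual convolutional code from that of the code. Besides the weighted state diagram, it uses the addition of states. We determine which polynomial invariants of the dual diagram can be recovered without this addition. Consider $(n,k,\delta)$ codes over $\mathbb F_q$ with $3\le\delta\le k$ and $n-k\ge c(q,d)\,\delta$, where $c(q,d)$ is explicit. Then a multihomogeneous invariant of degree $d$ is determined by the state diagram of the code, together with its scalar symmetry, if and only if it is a polynomial in enumerators of walks. For $\delta=2$ there are further invariants, which we describe under the same conditions on $n$ and $k$. The method also shows, for long block codes of redundancy at least three, which symmetric polynomials in the coset weight enumerators are determined by the weight enumerator.

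## 1 Introduction

The weight enumerator of a block code determines that of the dual code. It is a purely combinatorial object: the codewords are counted, and the way they add is forgotten.

For convolutional codes, Shearer and McEliece [15] showed that the usual path enumerator is too coarse for such a theorem. Abdel-Ghaffar [1] obtained an identity for codes of degree one by labelling the edges of the state diagram with weight enumerators. Gluesing-Luerssen and Schneider formulated an identity for the adjacency matrix of this diagram in every degree. They proved it in [9] when the code or its dual has no Forney index above one, and in [10] in general. Other proofs and extensions are given in [6] and [12].

In degree one the identity can be read off the diagram as an abstract weighted graph. The general identity conjugates the adjacency matrix with the character table $\mathcal H$ of the state space, and so it needs the addition of states. Gluesing-Luerssen [8] had originally conjectured that the adjacency matrix up to arbitrary reordering of the states would suffice, and proved this for binary codes of dimension one. A classical pair of block codes shows that this is too much to ask in general, see Example 2.3. Something does survive, however. Bocharova, Hug, Johannesson and Kudryashov [2] and Forney [6] gave identities for terminated, truncated and tail-biting codes. These count walks in the diagram and do not refer to the addition.

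In this paper we will show that, among polynomial invariants, nothing but walks survives. Our main result, Theorem 5.1, concerns a multihomogeneous polynomial invariant of degree $d$ of the dual diagram. Let $3\le\delta\le k$, and let $n-k$ be at least a constant $c(q,d)$ times $\delta$. If the invariant is determined, by any rule whatsoever, by the diagram of the code and the action of the scalars on it, then it is a polynomial in walk enumerators. The converse holds as well. The walks may traverse edges in either direction, and for $q>2$ a closed walk may return to a prescribed multiple of its initial state.

For instance, in this range the sum of the squares of the entries of the dual adjacency matrix is determined, but the sum of their cubes is not. Hence even the unordered list of these entries, which is the subject of the weak identity in [9], requires the addition of states.

The argument proceeds as follows. Section 2 introduces the invariants. In Section 3 we will construct enough pairs of codes with isomorphic diagrams to turn a statement about codes into a polynomial identity. That identity expresses invariance under the group generated by certain permutations of the states and their conjugates by $\mathcal H$. In Section 4 we will compute the closure of this group and its invariants. The main results follow in Section 5, and Section 6 treats cosets of block codes.

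Two ideas have close relatives elsewhere. Shi [16] proved that the Toffoli and Hadamard gates generate a dense group of real orthogonal matrices, and we borrow his device of detecting infinite order through a non-integral trace. His theorem does not apply here, since it uses Hadamard transforms on single binary coordinates. The link between orthogonal matrices and counts of paths and cycles is well known in graph theory, see [4] and [18].

Finally we fix the basic notions. Let $\mathbb F=\mathbb F_q$. An $(n,k,\delta)$ *code* is the row module $\mathcal C\subseteq\mathbb F[z]^n$ of a matrix $G\in\mathbb F[z]^{k\times n}$ that has a polynomial right inverse and whose $k$-minors have maximal degree $\delta$. The encoder $G$ is *minimal* if its row degrees, then called the *Forney indices*, sum to $\delta$. The dual
$$\widehat{\mathcal C}=\{w\in\mathbb F[z]^n\mid wv^t=0\text{ for all }v\in\mathcal C\}$$
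is an $(n,n-k,\delta)$ code. For $S\subseteq\mathbb F^n$ put $\operatorname{we}(S)=\sum_{v\in S}W^{\operatorname{wt}(v)}$. A *line* is a one-dimensional subspace. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise. Throughout,
$$W'=\frac{1-W}{1+(q-1)W}.$$

## 2 Preliminaries

Let $G$ be a minimal encoder with Forney indices $\delta_1,\dots,\delta_k$. Its controller canonical form is the system
$$x_{t+1}=x_tA+u_tB,\qquad v_t=x_tC+u_tD,$$
whose state stores the last $\delta_i$ symbols of the $i$th input for each $i$. The state space is $\mathcal S=\mathbb F^\delta$, and it contains $N=(q^\delta-1)/(q-1)$ lines. The *adjacency matrix* $\Lambda=\Lambda(W)$ has the entries
$$\lambda_{X,Y}=\operatorname{we}\{XC+uD\mid u\in\mathbb F^k,\ Y=XA+uB\},\qquad X,Y\in\mathcal S.$$

**Definition 2.1.** A *relabelling* is a bijection $\pi$ of $\mathcal S$ fixing $0$. It is *homogeneous* if $\pi(\alpha X)=\alpha\pi(X)$ for all $\alpha\in\mathbb F^*$ and $X\in\mathcal S$. Let $\mathcal P_\pi$ be the matrix of the map $v\mapsto v\circ\pi$ on $\mathbb C^{\mathcal S}$, and put
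$$M^\pi=\mathcal P_\pi M\mathcal P_\pi^{-1}=(M_{\pi(X),\pi(Y)})_{X,Y}.$$
Two codes have *(homogeneously) isomorphic state diagrams* if their adjacency matrices satisfy $\Lambda_2=\Lambda_1^\pi$ for some (homogeneous) relabelling $\pi$.

For $q=2$ every relabelling is homogeneous. The adjacency matrices of two minimal encoders of one code differ by a linear relabelling [8, Thm. 4.1], so the definition does not depend on the encoders.

We write $\Sigma$ for the group of homogeneous relabellings and also for the group of their matrices. Let $\mathcal P_\alpha$ be the matrix of the relabelling $X\mapsto\alpha X$, and let $\mathcal A$ be the algebra of complex matrices commuting with all $\mathcal P_\alpha$. The coefficient matrices of $\Lambda$ lie in $\mathcal A$.

Fix a nontrivial additive character $\psi$ of $\mathbb F$. The *MacWilliams matrix* $\mathcal H=q^{-\delta/2}(\psi(XY^t))_{X,Y}$ is symmetric and unitary. Let $\mathbf 1_L$ be the indicator vector of a subspace $L$, and abbreviate $\mathbf 1_0=\mathbf 1_{\{0\}}$ and $\mathbf 1=\mathbf 1_{\mathcal S}$. Then
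$$\mathcal H^2=\mathcal P_{-1},\qquad \mathcal H\mathcal P_\alpha=\mathcal P_\alpha^{-1}\mathcal H,\qquad \mathcal H^{\pm1}\mathbf 1_L=q^{\dim L-\delta/2}\,\mathbf 1_{L^\perp}. \tag{2.1}$$
Put $\widetilde M=\mathcal HM^t\mathcal H^{-1}$. This defines a linear bijection of $\mathcal A$, and
$$\widetilde{M^\pi}=U_\pi\widetilde MU_\pi^{-1},\qquad\text{where } U_\pi=\mathcal H\mathcal P_\pi\mathcal H^{-1}. \tag{2.2}$$

**Theorem 2.2** ([10, Thm. 3.4]). *Up to a linear relabelling, the adjacency matrix of $\widehat{\mathcal C}$ is $q^{-k}(1+(q-1)W)^n\,\widetilde{\Lambda(W')}$.*

For an integer-valued function $w$ we write $W^w$ for the function $Z\mapsto W^{w(Z)}$. Suppose $D\in\mathbb F^{\delta\times n}$ is a parity check matrix of a block code, and let $w(X)=\operatorname{wt}(XD)$. By Fourier inversion, the coset weight enumerators $\kappa_X=\operatorname{we}\{y\mid yD^t=X\}$ form the vector
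$$\kappa(W)=q^{-\delta/2}(1+(q-1)W)^n\,\mathcal H\,(W')^w. \tag{2.3}$$

**Example 2.3.** The binary matrices
$$D_1=\begin{pmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\0&0&0&0&1&1\end{pmatrix},\qquad D_2=\begin{pmatrix}1&1&0&0&0&0\\1&0&1&0&0&0\\1&1&1&1&1&1\end{pmatrix}$$
generate the well-known pair of inequivalent block codes with weight enumerator $(1+W^2)^3$, see [11, Sec. 1.6]. Their duals have the same weight enumerator. The encoders $(D_i,\,zD_i)$ define $(12,3,3)$ codes with $\lambda_{X,Y}=W^{\operatorname{wt}(XD_i)+\operatorname{wt}(YD_i)}$, so the two state diagrams are isomorphic.

By Theorem 2.2 and (2.3), the dual adjacency matrices have the entries $\kappa_X\kappa_Y$. The columns of $D_1$ have multiplicities $2,2,2$, and those of $D_2$ have multiplicities $1,1,1,3$. Hence the coefficient of $W^3$ in $\sum_X\kappa_X^3$ is $24$ for the first code and $30$ for the second. The sums of the cubes of all entries therefore differ.

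We now define the invariants to be studied. Let $K=\mathbb C(W_1,\dots,W_m)$. Operations on tuples of matrices are applied componentwise.

**Definition 2.4.** A *diagram enumerator of order $d\ge1$* is a polynomial function $f$ of $M=(M_1,\dots,M_m)\in\mathcal A^m$, with coefficients in $K$, such that

(a) $f$ is homogeneous of degree $d_i$ in $M_i$, where $\sum d_i=d$;

(b) $f(M^\pi)=f(M)$ for all $\pi\in\Sigma$.

Its value on a code is $f(\mathcal C)=f(\Lambda(W_1),\dots,\Lambda(W_m))\in K$. We say that $f$ *admits a MacWilliams identity for $(n,k,\delta)$ codes* if $f(\widehat{\mathcal C}_1)=f(\widehat{\mathcal C}_2)$ for any two such codes with homogeneously isomorphic state diagrams.

The invariants of a finite group separate its orbits. Thus the diagram enumerators together determine the diagram up to homogeneous isomorphism.

Condition (a) is harmless for identities that are to hold in all lengths. Indeed, appending a zero coordinate to a code multiplies the dual adjacency matrix by $1+(q-1)W$, and a Vandermonde argument then separates the homogeneous components.

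By Theorem 2.2, every diagram enumerator satisfies
$$f(\widehat{\mathcal C})=\rho\cdot f\big(\widetilde{\Lambda(W_1')},\dots,\widetilde{\Lambda(W_m')}\big),\qquad \rho=q^{-kd}\prod_i(1+(q-1)W_i)^{nd_i}. \tag{2.4}$$

**Definition 2.5.** Let $\omega(M)$ be a nonempty product of factors $M_i$ and $M_i^t$. The functions
$$a^t\omega(M)\,b\quad(a,b\in\{\mathbf 1_0,\mathbf 1\})\qquad\text{and}\qquad \operatorname{tr}\big(\mathcal P_\alpha\,\omega(M)\big)\quad(\alpha\in\mathbb F^*)$$
are called *walk enumerators*. The traces with $\alpha\neq1$ are called *twisted*.

For example, $\mathbf 1_0^t\Lambda^l\mathbf 1_0$, $\mathbf 1_0^t\Lambda^l\mathbf 1$ and $\operatorname{tr}\Lambda^l$ enumerate the terminated, truncated and tail-biting paths of length $l$. The identities of [2] and [6] extend at once to all walks.

**Proposition 2.6.** *Each walk enumerator of $\widehat{\mathcal C}$ is obtained from a walk enumerator of $\mathcal C$ by substituting $W_i'$ for $W_i$ and multiplying by a factor that depends on $\mathcal C$ only through $(n,k,\delta)$. Untwisted enumerators are obtained from untwisted ones.*

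*Proof.* Since $\mathcal H^2$ commutes with $\mathcal A$, we have $(\widetilde M_i)^t=\mathcal HM_i\mathcal H^{-1}$. Hence $\omega(\widetilde M)=\mathcal H\,\omega(M^t)\,\mathcal H^{-1}$. Now use (2.1) and (2.4). $\square$

## 3 Codes with Isomorphic State Diagrams

A relabelled adjacency matrix need not be the adjacency matrix of any code. In this section we will find a family of codes of length linear in $\delta$ that can be relabelled and that satisfies no polynomial equation of order $d$.

From now on $\delta\ge2$. Put $\delta_0=\min\{\delta,3\}$ and
$$c=c(q,d)=5d\,3^dq^{2d+13}.$$
No attempt has been made to optimize this constant. A relabelling is *local* if it applies a homogeneous relabelling of $\mathbb F^{\delta_0}$ to the first $\delta_0$ coordinates and fixes the other coordinates.

Let $\mathcal E=\mathcal S^j$ with $j\in\{1,2\}$. Relabellings act on $\mathcal E$ componentwise. The case $j=2$ serves convolutional codes, and $j=1$ will be needed in Section 6.

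A *weight function of length $l$* on a vector space is a sum $\sum_{i=1}^l[\ell_i\ne0]$, where the $\ell_i$ are linear forms, possibly zero. We will use two classical ones. On a space of dimension $s\ge2$, let $\iota$ be the indicator function of the nonzero vectors. Taking one form from each line of the dual space gives $q^{s-1}\iota$, the weight function of the simplex code. Taking the $q^{s-1}$ forms with value $1$ at a fixed generator of a line $L$ gives
$$w_L=q^{s-2}\big((q-1)\iota+\mathbf 1_{L\setminus\{0\}}\big), \tag{3.1}$$
the weight function of a first-order Reed–Muller code. In particular, the functions $[\ell\neq0]$ span all $\mathbb F^*$-invariant functions that vanish at $0$. This fact is familiar from [3].

We call a function $w$ on $\mathcal E$ *stable of length $l$* if $w\circ\pi$ is a weight function of length $l$ for every local $\pi$. Sums of stable functions are stable, and the lengths add.

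**Lemma 3.1.** *For each linear form $\ell$ on $\mathcal E$, the function $[\ell\ne0]$ is a rational linear combination of two stable functions of length $q^{12}$, each taking at most three values.*

*Proof.* Write $\ell=\ell'+\ell''$, where $\ell'$ involves only the first $\delta_0$ coordinates of each factor $\mathcal S$ and $\ell''$ involves only the others. Let $s=j\delta_0+1\le7$. Let $\varphi:\mathcal E\to\mathbb F^s$ list the former $j\delta_0$ coordinates, followed by the value of $\ell''$. Then $\ell=\bar\ell\circ\varphi$ for a nonzero form $\bar\ell$ on $\mathbb F^s$. Moreover, for each local $\pi$ there is a homogeneous bijection $\bar\pi$ of $\mathbb F^s$ with $\varphi\circ\pi=\bar\pi\circ\varphi$.

On $\mathbb F^s$ consider $q^{s-1}\iota$ and
$$\sum_{L\not\subseteq\ker\bar\ell}w_L=q^{s-2}\big((q-1)q^{s-1}\iota+[\bar\ell\ne0]\big).$$
Both are weight functions of length $q^{2s-2}\le q^{12}$. They remain so after composition with $\bar\pi$, because $\iota\circ\bar\pi=\iota$ and $w_L\circ\bar\pi=w_{\bar\pi^{-1}(L)}$. Their compositions with $\varphi$ have the required properties. $\square$

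Let $w_0$ be the sum, over the $j$ factors of $\mathcal E$, of the function
$$X\longmapsto q^{\delta_0-1}[(X_1,\dots,X_{\delta_0})\ne0]+\sum_{i>\delta_0}[X_i\ne0].$$
It is invariant under local relabellings. It is given by a list of at most $2(\delta+q^2+q)$ forms that includes all coordinate forms. Define
$$\mathcal W=\{w_0+w\mid w\text{ is stable of length }4d\,3^dq^{2d+13}\delta\}.$$
For $w\in\mathcal W$ and local $\pi$, the function $w\circ\pi$ is then a weight function of length $c\delta$ whose list includes all coordinate forms.

**Lemma 3.2.** *Let $j=2$, $k\ge\delta$ and $n-k\ge c\delta$. For each $w\in\mathcal W$ and each local $\pi$ there is an $(n,k,\delta)$ code with adjacency matrix $(1+(q-1)W)^{k-\delta}(W^w)^\pi$. Its Forney indices are at most one.*

*Proof.* Pad the list of forms of $w\circ\pi$ with zero forms. We obtain $(w\circ\pi)(X,Y)=\operatorname{wt}(XC+YD)$ with $C,D\in\mathbb F^{\delta\times(n-k+\delta)}$. Because of the coordinate forms, $D+zC$ contains the columns of $I_\delta$ and of $zI_\delta$. It is therefore a minimal encoder with all Forney indices equal to one. Its state is the previous input, so its adjacency matrix is $(W^w)^\pi$. Now take $G=\operatorname{diag}(D+zC,\,I_{k-\delta})$. $\square$

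For $j=2$, the $\mathbb F^*$-invariant functions on $\mathcal E$ are exactly the matrices in $\mathcal A$.

**Proposition 3.3.** *Let $g$ be a polynomial over $K$ in the values of $m$ $\mathbb F^*$-invariant functions on $\mathcal E$. Assume that $g$ is homogeneous of degree $d_i$ in the $i$th function, where $\sum d_i=d$. If*
$$g\big((W_1')^w,\dots,(W_m')^w\big)=0\qquad\text{for all }w\in\mathcal W,$$
*then $g=0$.*

*Proof.* A monomial $\nu$ of the given degrees is a tuple $(\nu_1,\dots,\nu_m)$, where $\nu_i$ is a multiset of $d_i$ orbits of $\mathbb F^*$ on $\mathcal E$. There are at most $q^{2\delta d}$ such monomials. Substituting $(W_i')^w$ for the $i$th function turns $\nu$ into
$$\nu(w)=\prod_i(W_i')^{\sum_{Z\in\nu_i}w(Z)},$$
and $\nu(w+\bar w)=\nu(w)\nu(\bar w)$. Write $g=\sum g_\nu\nu$ and fix a monomial $\mu$. We will show that $g_\mu=0$.

1) Say that $w$ *separates* $\nu$ from $\mu$ if $\nu(w)\ne\mu(w)$. Since the $W_i'$ are algebraically independent, this means that the sums of $w$ over $\nu_i$ and over $\mu_i$ differ for some $i$.

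If $\nu\ne\mu$, then some function $[\ell\ne0]$ separates them. Otherwise, by the spanning property following (3.1), each nonzero orbit would have the same multiplicity in $\nu_i$ and $\mu_i$. So would the zero orbit, because both multisets have $d_i$ elements.

2) Whether $[\ell\ne0]$ separates $\nu$ from $\mu$ depends only on the restriction of $\ell$ to a subspace of dimension at most $2d$. A uniformly random form therefore does so with probability at least $q^{-2d}$. Put $h=2dq^{2d+1}\delta$. Since
$$q^{2\delta d}(1-q^{-2d})^h\le q^{2\delta d}e^{-2dq\delta}<1,$$
there exist $h$ forms such that every $\nu\ne\mu$ is separated from $\mu$ by one of them. Lemma 3.1 then provides stable functions $w_1,\dots,w_{2h}$ with the same property, each of length $q^{12}$ and with at most three values.

3) For fixed $b$, the element $\nu(w_b)$ takes at most $3^d$ values as $\nu$ varies. Choose $Q_b\in K[x_b]$ of degree less than $3^d$ that equals $1$ at $\mu(w_b)$ and vanishes at the other values. Expand
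$$\prod_bQ_b=\sum_a r_a\,x_1^{a_1}\cdots x_{2h}^{a_{2h}}.$$
Each function $w_0+\sum_ba_bw_b$ occurring here lies in $\mathcal W$, because $2h\,3^dq^{12}=4d\,3^dq^{2d+13}\delta$. Consequently
$$0=\sum_ar_a\sum_\nu g_\nu\,\nu\Big(w_0+\sum_ba_bw_b\Big)=\sum_\nu g_\nu\,\nu(w_0)\prod_bQ_b(\nu(w_b))=g_\mu\,\mu(w_0).$$
Thus $g_\mu=0$. $\square$

## 4 Relabellings and the MacWilliams Matrix

Let $\mathcal O$ be the compact group of real orthogonal matrices in $\mathcal A$ that fix $\mathbf 1_0$ and $\mathbf 1$. It contains $\Sigma$. By (2.1) it also contains $U_\pi$ for every $\pi\in\Sigma$. Here $U_\pi$ is real because $\overline{\mathcal H}=\mathcal H\mathcal P_{-1}$.

Define $\mathcal G\subseteq\mathcal O$ to be the closure of the group generated by $\Sigma$ and the matrices $U_\pi$ with $\pi$ local. The aim of this section is to determine how $\mathcal G$ acts on $\mathcal A$ by conjugation.

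For a character $\chi$ of $\mathbb F^*$, let $V_\chi$ consist of the vectors $v\in\mathbb C^{\mathcal S}$ that are orthogonal to $\mathbf 1_0$ and $\mathbf 1$ and satisfy $v(\alpha X)=\chi(\alpha)v(X)$. Then
$$\mathbb C^{\mathcal S}=\langle\mathbf 1_0,\mathbf 1\rangle\oplus\bigoplus_\chi V_\chi,\qquad \mathcal HV_\chi=V_{\bar\chi}=\overline{V_\chi}.$$
Choose generators $R_1,\dots,R_N$ of the lines $L_1,\dots,L_N$ of $\mathcal S$, beginning with the standard basis. Let $b_i^\chi$ take the value $\chi(\alpha)/\sqrt{q-1}$ at $\alpha R_i$ for $\alpha\in\mathbb F^*$, and vanish elsewhere. For $\chi\ne1$ these vectors form an orthonormal basis of $V_\chi$. The space $V_1$ consists of the combinations of the $b_i^1$ with coefficient sum zero.

Let $\mathcal X$ contain one character from each set $\{\chi,\bar\chi\}$. Restriction gives an isomorphism
$$\mathcal O\cong\prod_{\chi\in\mathcal X}\mathcal O_\chi .$$
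Here $\mathcal O_\chi$ is the orthogonal group of the real vectors in $V_\chi$ if $\chi$ is real, and the unitary group of $V_\chi$ otherwise.

The complexified Lie algebra $\mathfrak o$ of $\mathcal O$ decomposes accordingly. A real $\chi$ contributes $\mathfrak m_\chi=\mathfrak{so}(V_\chi)$. A non-real $\chi$ contributes $\mathfrak{gl}(V_\chi)=\mathfrak d_\chi\oplus\mathfrak m_\chi$, where $\mathfrak d_\chi$ consists of the diagonal matrices and $\mathfrak m_\chi$ of the matrices with zero diagonal. Since $\Sigma$ acts monomially on the $b_i^\chi$, all these summands are $\Sigma$-modules under conjugation.

We call $\chi\in\mathcal X$ *regular* unless $\chi=1$ and $\delta=2$.

**Lemma 4.1.** *For regular $\chi$, the $\Sigma$-module $\mathfrak m_\chi$ is irreducible and occurs only once in $\mathfrak o$.*

*Proof.* Let $\Theta\cong(\mathbb F^*)^N$ be the subgroup of $\Sigma$ that multiplies each $L_i$ by some scalar $\alpha_i$. Then $\Sigma=\Theta\rtimes S_N$.

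Let $\chi\ne1$, and let $E_{il}$ be the matrix units of $V_\chi$. A basis of $\mathfrak m_\chi$ is given by the $E_{il}$ with $i\ne l$ if $\chi$ is non-real, and by the $E_{il}-E_{li}$ with $i<l$ if $\chi$ is real. On such a basis vector $\Theta$ acts by the character $\chi(\alpha_i/\alpha_l)$. These characters of $\Theta$ are nontrivial and pairwise distinct, also for different $\chi\in\mathcal X$. On all other summands of $\mathfrak o$ the group $\Theta$ acts trivially. Finally, $S_N$ permutes the basis vectors of $\mathfrak m_\chi$ transitively up to sign. This proves the claim for $\chi\ne1$.

The module $\mathfrak m_1$ is the exterior square of the standard representation of $S_N$, which is irreducible [7, Prop. 3.12]. For $\delta\ge3$ we have $N\ge7$, so its dimension $\binom{N-1}{2}$ exceeds $\dim\mathfrak d_\chi=N$. Hence it occurs in no other summand. $\square$

Let $\mathfrak g\subseteq\mathfrak o$ be the complexified Lie algebra of $\mathcal G$. It is a $\Sigma$-submodule.

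**Lemma 4.2.** *For regular $\chi$, some element of $\mathfrak g$ has a nonzero component in $\mathfrak m_\chi$.*

*Proof.* Suppose first that $\delta\le3$, so that all of $\Sigma$ is local. We will exhibit two elements of $\mathcal G$ acting on $V_\chi$ as
$$I+(\zeta-1)uu^*\qquad\text{and}\qquad I+(\bar\zeta-1)vv^*,$$
where $\zeta$ is a root of unity and $u,v$ are linearly independent unit vectors. Their product $F$ is the identity on the orthogonal complement of the plane $\langle u,v\rangle$ in $V_\chi$. On that plane it has determinant $1$ and trace
$$\zeta+\bar\zeta+|1-\zeta|^2\,|u^*v|^2. \tag{4.1}$$
In each case this number will not be an algebraic integer.

1) Let $\chi\ne1$, so that $q\ge3$. Choose $\alpha$ with $\zeta=\chi(\alpha)\ne1$. Let $\pi$ multiply $L_1$ by $\alpha$ and fix all other states. Then $\mathcal P_\pi$ and $U_\pi$ act as required, with $u=b_1^\chi$ and $v=\mathcal Hb_1^{\bar\chi}$. The $i$th coordinate of $v$ is
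$$q^{-\delta/2}\sum_{\beta\in\mathbb F^*}\bar\chi(\beta)\,\psi(\beta R_iR_1^t).$$
For the $q^{\delta-1}\ge3$ indices with $R_iR_1^t\ne0$, the sum is a Gauss sum and has absolute value $\sqrt q$. In particular $|u^*v|^2=q^{1-\delta}$. Now $1-\zeta$ divides $q-1$ in the ring of algebraic integers. If (4.1) were an algebraic integer, then so would be $(q-1)^2q^{1-\delta}$, which is false.

2) Let $\chi=1$ and $\delta=3$. Let $\sigma\in\Sigma$ interchange $L_1$ and $L_2$, and let $\pi\in\Sigma$ interchange $L_1$ and $L_3$, all other lines being fixed. By (2.1), the matrices $\mathcal P_\sigma$ and $U_\pi$ act as required, with $\zeta=-1$ and
$$u=\frac{\mathbf 1_{L_1}-\mathbf 1_{L_2}}{\sqrt{2(q-1)}},\qquad v=\frac{\mathbf 1_{L_1^\perp}-\mathbf 1_{L_3^\perp}}{\sqrt{2q(q-1)}}.$$
Here $u^*v=-1/(2\sqrt q)$, so (4.1) equals $-2+1/q$.

3) In both cases $F$ has infinite order. The closure of the group it generates is a circle, whose Lie algebra is spanned by an endomorphism $\xi$ of $V_\chi$ with image $\langle u,v\rangle$. A surjective homomorphism of compact Lie groups is surjective on Lie algebras. Hence $\xi$ is the restriction to $V_\chi$ of some $\Xi\in\mathfrak g$.

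If $\chi$ is real, we are done because $\xi\neq0$. If $\chi$ is non-real, then $\xi$ is not diagonal, because it has rank two and its image contains a vector with at least three nonzero coordinates.

4) Now let $\delta>3$. Identify $\mathbb C^{\mathcal S}$ with $\mathbb C^{\mathbb F^3}\otimes\mathbb C^{\mathbb F^{\delta-3}}$. The MacWilliams matrix is the tensor product of those of the two factors. Therefore $\mathcal G$ contains $U\otimes I$ for each $U$ in the corresponding group of degree $3$, and $\mathfrak g$ contains $\Xi\otimes I$. On the vectors supported on $\mathbb F^3\times\{0\}$ this element acts as $\Xi$. Its restriction to $V_\chi$ is thus again nonzero, and not diagonal if $\chi$ is non-real. $\square$

Let $\mathcal Z\subseteq\mathcal O$ consist of the elements that are the identity on $V_1$ and a scalar on each other $V_\chi$. They commute with all of $\mathcal A$. Put $\mathcal O^*=\mathcal O$ if $\delta\ge3$. If $\delta=2$, let $\mathcal O^*$ be the subgroup of $\mathcal O$ that permutes the vectors $\mathbf 1_{L_1},\dots,\mathbf 1_{L_N}$.

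**Theorem 4.3.** *For all $q$ and all $\delta\ge2$ one has $\mathcal G\mathcal Z=\mathcal O^*$.*

*Proof.* The inclusion "$\subseteq$" is clear for $\delta\ge3$. For $\delta=2$ it follows from $\mathcal H\mathbf 1_L=\mathbf 1_{L^\perp}$, since $L^\perp$ is again a line.

By Lemmas 4.1 and 4.2, $\mathfrak g$ contains $\mathfrak m_\chi$ for each regular $\chi$. The matrices with zero diagonal generate the Lie algebra $\mathfrak{sl}(V_\chi)$. Hence, for each regular $\chi$, the group $\mathcal G$ contains the connected group of all elements of the factor $\mathcal O_\chi$ that have determinant one.

Let $U\in\mathcal O^*$. After multiplying $U$ by an element of $\Sigma$, we may assume that it has determinant one on $V_1$, and is the identity there if $\delta=2$. If $q$ is odd, multiplication of one line by a non-square is trivial on $V_1$ and has determinant $-1$ on the space of the quadratic character. So we may assume that $U$ has determinant one on that space as well. An element of $\mathcal Z$ corrects the determinants for the non-real characters. The resulting matrix lies in $\mathcal G$. $\square$

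To find the invariants we use Procesi's theorem [14, Thm. 7.1]: every polynomial in several square matrices that is invariant under simultaneous orthogonal conjugation is a polynomial in traces of products of these matrices and their transposes.

**Proposition 4.4.** *A polynomial on $\mathcal A^m$ with coefficients in $K$ is invariant under conjugation by $\mathcal O$ if and only if it is a polynomial over $K$ in walk enumerators.*

*Proof.* Walk enumerators are clearly invariant. Conversely, let $f$ be invariant. Expanding its coefficients in a $\mathbb C$-basis of $K$, we may assume that they are complex. Extend $f$ to arbitrary matrices by composing it with the projection
$$M_i\longmapsto\frac1{q-1}\sum_\alpha\mathcal P_\alpha M_i\mathcal P_\alpha^{-1}$$
onto $\mathcal A$. The extension is still $\mathcal O$-invariant.

Let $\gamma$ generate $\mathbb F^*$. The full real orthogonal group $O$ of size $q^\delta$ acts by conjugation on pairs of real matrices. The stabilizer of the pair $x=(\mathbf 1_0\mathbf 1^t,\mathcal P_\gamma)$ is $\pm\mathcal O$. The group $O$ also acts on the finite-dimensional space $\mathcal R$ of polynomials of degree at most $\deg f$ in $m$ matrices, and $\pm\mathcal O$ fixes $f$. Thus $U\cdot x\mapsto U\cdot f$ is a continuous equivariant map from the orbit of $x$ to $\mathcal R$.

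By the Weierstrass approximation theorem, this map is a uniform limit of polynomial maps. Averaging over $O$, we may take them to be equivariant. The values at $x$ of all equivariant polynomial maps form a linear subspace of $\mathcal R$, which is closed. Hence $\Psi(x)=f$ for some equivariant polynomial map $\Psi$.

The polynomial $(y,M)\mapsto\Psi(y)(M)$ is $O$-invariant. Apply Procesi's theorem, put $y=x$, and restrict to $M\in\mathcal A^m$. The matrix $\mathcal P_\gamma$ commutes with all other factors and fixes $\mathbf 1_0$ and $\mathbf 1$. Therefore each trace becomes a constant times a product of walk enumerators. $\square$

## 5 The MacWilliams Identities for State Diagrams

We can now prove the main result. Recall that $c(q,d)=5d\,3^dq^{2d+13}$.

**Theorem 5.1.** *Let $3\le\delta\le k$ and $n-k\ge c(q,d)\,\delta$. A diagram enumerator of order $d$ admits a MacWilliams identity for $(n,k,\delta)$ codes if and only if it is a polynomial over $K$ in walk enumerators.*

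*Proof.* Sufficiency is Proposition 2.6. Conversely, let $f$ admit an identity. Fix a local relabelling $\pi$ and put
$$g(M)=f\big(\widetilde{M^\pi}\big)-f\big(\widetilde M\big).$$
Let $w\in\mathcal W$. Lemma 3.2, applied to $\pi$ and to the identity map, yields two $(n,k,\delta)$ codes with homogeneously isomorphic diagrams. Their duals have the same value of $f$. By (2.4) and homogeneity, this says that
$$g\big((W_1')^w,\dots,(W_m')^w\big)=0.$$
Proposition 3.3 gives $g=0$.

By (2.2), and since $M\mapsto\widetilde M$ is bijective, $f$ is invariant under conjugation by $U_\pi$. It is invariant under $\Sigma$ by definition, and hence under $\mathcal G$ by continuity. Conjugation by $\mathcal Z$ is trivial on $\mathcal A$. Theorem 4.3 now shows that $f$ is invariant under $\mathcal O^*=\mathcal O$, and Proposition 4.4 completes the proof. $\square$

The proof of necessity uses only codes with Forney indices at most one. The obstruction is thus present already in the class treated in [9]. Some restriction on the parameters is unavoidable. For instance, binary codes of dimension one and equal length with isomorphic diagrams are monomially equivalent [8], so for them every diagram enumerator admits an identity.

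The theorem takes a concrete form for the most natural enumerators. A *pattern* $T$ is a finite directed multigraph with a distinguished root vertex, in which each edge $e$ carries an index $i(e)\in\{1,\dots,m\}$. Loops are allowed, and only the root may be isolated. Put
$$f_T(M)=\sum_\phi\ \prod_{e:\,x\to y}(M_{i(e)})_{\phi(x),\phi(y)},$$
where $\phi$ runs over all maps from the vertices to $\mathcal S$ that send the root to $0$. Vertex degrees are counted without regard to direction, and a loop counts twice.

**Lemma 5.2.** *Let $\delta\ge2$. Then $f_T$ is a polynomial in walk enumerators on $\mathcal A^m$ if and only if every vertex other than the root has degree at most two.*

*Proof.* Suppose the degree condition holds. Split the root into one vertex for each edge end at it. The pattern falls into paths and cycles, and so $f_T$ is a product of untwisted walk enumerators.

For the converse, let $u\in V_1$ take the values $2,-1,-1$ on the nonzero states of three lines and vanish elsewhere. For real $\varepsilon$ put $v=\mathbf 1+\varepsilon u$ and $M_1=\dots=M_m=vv^t$. The reflection in the hyperplane $u^\perp$ lies in $\mathcal O$ and replaces $\varepsilon$ by $-\varepsilon$. Hence every polynomial in walk enumerators is an even function of $\varepsilon$.

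On the other hand, $v(0)=1$ gives
$$f_T(M)=\prod_{x\ne\text{root}}\ \sum_X\big(1+\varepsilon u(X)\big)^{\deg x}.$$
No factor has a linear term in $\varepsilon$. The coefficient of $\varepsilon^3$ is therefore a positive multiple of
$$\Big(\sum_Xu(X)^3\Big)\sum_{x\ne\text{root}}\binom{\deg x}3 .$$
This is nonzero if some degree is at least three. $\square$

**Corollary 5.3.** *Let $T$ have $d$ edges, and let $3\le\delta\le k$ and $n-k\ge c(q,d)\,\delta$. Then $f_T$ admits a MacWilliams identity for $(n,k,\delta)$ codes if and only if every vertex other than the root has degree at most two.*

In this range, $\sum_{X,Y}\lambda_{X,Y}^{\,d}$ thus admits an identity only for $d\le2$, and $\sum_X\lambda_{X,X}^{\,d}$ only for $d=1$.

So far the diagram has carried the action of the scalars. If this is forgotten as well, the twisted traces disappear, at least when the state space is not too small.

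**Theorem 5.4.** *Let $3\le\delta\le k$ and $n-k\ge c(q,d)\,\delta$, and assume $q=2$ or $N\ge2d$. Let $f$ be a polynomial over $K$ in $m$ arbitrary $\mathcal S\times\mathcal S$ matrices that satisfies Definition 2.4(a) and is invariant under all relabellings. Then the following are equivalent.*

*(i) Any two $(n,k,\delta)$ codes with isomorphic state diagrams satisfy $f(\widehat{\mathcal C}_1)=f(\widehat{\mathcal C}_2)$.*

*(ii) $f$ is a polynomial over $K$ in untwisted walk enumerators.*

*Proof.* Untwisted walk enumerators are invariant under all relabellings, so Proposition 2.6 gives (ii) $\Rightarrow$ (i). For $q=2$ the converse is Theorem 5.1.

Let $N\ge2d$ and assume (i). By Theorem 5.1, $f$ agrees on $\mathcal A^m$ with a polynomial in walk enumerators, which we may take to have the same degrees $d_i$. Let $f_1$ arise from it by deleting all factors $\mathcal P_\alpha$. Then $f-f_1$ is invariant under all relabellings. It vanishes whenever the entries $(M_i)_{X,Y}$ depend only on $\langle X\rangle$ and $\langle Y\rangle$, because in that case $\mathcal P_\alpha\omega(M)=\omega(M)$.

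We now use a standard fact on homomorphism numbers, compare [13, Ch. 5]. The orbit sums of monomials are, up to nonzero factors, the sums $f_T$ restricted to injective $\phi$. The unrestricted sums are related to them by a unitriangular system, obtained by identifying vertices. Hence $f-f_1$ is a linear combination of $f_T$ for pairwise non-isomorphic patterns with $d$ edges. These patterns have at most $2d$ non-root vertices, so the $f_T$ are linearly independent on matrices of any size at least $2d+1$.

The special matrices above correspond to arbitrary matrices $\bar M_i$ of size $N+1$. For a pattern with $l$ non-root vertices we have $f_T(M)=(q-1)^lf_T(\bar M)$. Thus all coefficients of the linear combination vanish, and $f=f_1$. $\square$

It remains to discuss small degrees. For $\delta\le1$ every homogeneous relabelling is linear, so every diagram enumerator admits an identity. This agrees with Abdel-Ghaffar's result [1].

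For $\delta=2$ put $J=\frac1{q-1}\sum_\alpha\mathcal P_\alpha$. We call a diagram enumerator *projective* if $f(M)=f(JM)$. Such an enumerator sees only the quotient diagram in which proportional states are merged.

**Theorem 5.5.** *Let $k\ge2$ and $n-k\ge2c(q,d)$. A diagram enumerator of order $d$ admits a MacWilliams identity for $(n,k,2)$ codes if and only if it is a polynomial over $K$ in walk enumerators and projective enumerators.*

*Proof.* Both kinds of enumerators are invariant under $\mathcal O^*$, which contains $U_\pi$ for all $\pi\in\Sigma$. By (2.2) and (2.4) they admit identities.

Conversely, the proof of Theorem 5.1 shows that an enumerator admitting an identity is invariant under
$$\mathcal O^*\cong S_N\times\prod_{\chi\in\mathcal X\setminus\{1\}}\mathcal O_\chi .$$
In the decomposition $\mathcal A=J\mathcal A\oplus(I-J)\mathcal A$, the first factor acts only on the first summand and the second factor only on the second. The invariants are therefore generated by those depending on $JM$ alone and those depending on $(I-J)M$ alone. The former are generated by projective enumerators. The latter are invariant under all of $\mathcal O$, so Proposition 4.4 applies. $\square$

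The enumerator $\sum_XM_{X,0}^3$ is projective, and by Lemma 5.2 it is not a polynomial in walk enumerators. Degree two is thus a genuine exception over every field.

## 6 Coset Weight Enumerators of Block Codes

Example 2.3 suggests a parallel question for block codes: what does the weight enumerator reveal about the weight enumerators $\kappa_X$ of the cosets? It gives $\kappa_0$, and $\sum_X\kappa_X=(1+(q-1)W)^n$. Delsarte [5, Sec. 3.1] showed that it also determines the Gram matrix of the outer distribution, that is, the sum $\sum_X\kappa_X(W_1)\kappa_X(W_2)$. We will see that for long codes of redundancy at least three this list is complete among polynomial invariants.

**Theorem 6.1.** *Let $\delta\ge3$ and $n\ge c(q,d)\,\delta$. Let $f$ be a polynomial over $K$ in $\mathbb F^*$-invariant vectors $v_1,\dots,v_m\in\mathbb C^{\mathcal S}$. Assume that $f$ is homogeneous in each vector, has total degree $d$, and is invariant under simultaneous permutations of the lines. Then the following are equivalent.*

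*(i) For block codes of length $n$ and dimension $n-\delta$ over $\mathbb F$, the value $f(\kappa(W_1),\dots,\kappa(W_m))$ depends only on the weight enumerator of the code.*

*(ii) $f$ is a polynomial over $K$ in the quantities*
$$v_i(0),\qquad \sum_Xv_i(X),\qquad \sum_Xv_i(X)v_l(X).$$

*Proof.* Two such codes have the same weight enumerator if and only if their duals do. In the notation of (2.3), this means that their functions $w$ differ by some $\pi\in\Sigma$. In that case their vectors $\kappa$ differ by the factor $U_\pi\in\mathcal O$. This proves (ii) $\Rightarrow$ (i).

Assume (i), and use Section 3 with $j=1$. For $w\in\mathcal W$ and local $\pi$, both $w$ and $w\circ\pi$ come from $\delta\times n$ parity check matrices of full rank. By (2.3), Proposition 3.3 applies to
$$g(v)=f(\mathcal H\mathcal P_\pi v)-f(\mathcal Hv)$$
and gives $g=0$. Hence $f$ is invariant under $\mathcal G$.

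The $\mathbb F^*$-invariant vectors form the space $\langle\mathbf 1_0,\mathbf 1\rangle\oplus V_1$, on which $\mathcal Z$ acts trivially. By Theorem 4.3, $\mathcal G$ fixes the first summand pointwise and acts on the second as the full orthogonal group. The polynomial invariants of vectors under the orthogonal group are generated by their inner products [17, Ch. II]. The components of $v_i$ in $\langle\mathbf 1_0,\mathbf 1\rangle$ are linear in $v_i(0)$ and $\sum_Xv_i(X)$, and (ii) follows. $\square$

## Conclusion

We have asked how much of the MacWilliams Identity for convolutional codes remains when the addition of states is forgotten. For polynomial invariants of order $d$, with $3\le\delta\le k$ and $n-k\ge c(q,d)\,\delta$, exactly the identities for walks remain. In degree two the projective enumerators have to be added.

Our results concern enumerators as a whole. A single coefficient of an enumerator may be determined even though the enumerator is not, and we have not classified such coefficients. The case $k<\delta$ and the smallest possible value of $c(q,d)$ are also left open.

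## References

[1] K. A. S. Abdel-Ghaffar. On unit constraint-length convolutional codes. *IEEE Trans. Inform. Theory* 38 (1992), 200–206.

[2] I. E. Bocharova, F. Hug, R. Johannesson, B. D. Kudryashov. Dual convolutional codes and the MacWilliams identities. *Probl. Inf. Transm.* 48 (2012).

[3] K. Bogart, D. Goldberg, J. Gordon. An elementary proof of the MacWilliams theorem on equivalence of codes. *Inform. Control* 37 (1978), 19–22.

[4] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. arXiv:1802.08876.

[5] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.* 10 (1973).

[6] G. D. Forney, Jr. Codes on graphs: duality and MacWilliams identities. *IEEE Trans. Inform. Theory* 57 (2011). arXiv:0911.5508.

[7] W. Fulton, J. Harris. *Representation Theory: A First Course.* Springer, 1991.

[8] H. Gluesing-Luerssen. On the weight distribution of convolutional codes. *Linear Algebra Appl.* 408 (2005). arXiv:cs/0501016.

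[9] H. Gluesing-Luerssen, G. Schneider. On the MacWilliams identity for convolutional codes. *IEEE Trans. Inform. Theory* 54 (2008). arXiv:cs/0603013.

[10] H. Gluesing-Luerssen, G. Schneider. A MacWilliams identity for convolutional codes: the general case. *IEEE Trans. Inform. Theory* 55 (2009). arXiv:0805.3484.

[11] W. C. Huffman, V. Pless. *Fundamentals of Error-Correcting Codes.* Cambridge University Press, 2003.

[12] C.-Y. Lai, M.-H. Hsieh, H.-F. Lu. On the MacWilliams identity for classical and quantum convolutional codes. arXiv:1404.5012.

[13] L. Lovász. *Large Networks and Graph Limits.* American Mathematical Society, 2012.

[14] C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19 (1976), 306–381.

[15] J. B. Shearer, R. J. McEliece. There is no MacWilliams identity for convolutional codes. *IEEE Trans. Inform. Theory* 23 (1977), 775–776.

[16] Y. Shi. Both Toffoli and controlled-NOT need little help to do universal quantum computation. arXiv:quant-ph/0205115.

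[17] H. Weyl. *The Classical Groups.* Princeton University Press, 1939.

[18] B. Young. The converse of the real orthogonal Holant theorem. arXiv:2409.06911.
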